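# On the value of in-sample LD entries for genetic data prediction in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polygenic scores are usually built from marginal association statistics and a small part of the linkage disequilibrium (LD) matrix. Zhao, Zheng and Zhu showed that block-wise ridge regression loses accuracy even when the population LD is exactly block-diagonal. Sample correlations that arise by chance therefore have predictive value. We ask how much they are worth and which of them should be used. An analyst knows the association statistics and the population LD, and may read a fraction $\rho$ of the entries of the training-sample LD matrix. For Gaussian genotypes and effects and any well-conditioned LD pattern, the best possible gain in accuracy has order $\rho$ if the entries are chosen without the phenotype, and order $\rho\log(e/\rho)$ if they are chosen adaptively. For independent variants we find the sharp constant as $\rho\to0$. When a fraction $\gamma$ of the variants is causal and the sample is large compared with their number, we find the entire trade-off curve. The budget $\rho=\bar\rho\gamma^2$ closes exactly the fraction $\bar\rho\log(e/\bar\rho)$ of the gap to individual-level data, for $0\le\bar\rho\le1$, while a phenotype-blind choice closes the fraction $\rho$. The limits hold for all estimators and all sequential choices of entries, and one round of requests attains them.

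## 1 Introduction

A genome-wide association study (GWAS) with genotypes $X\in\mathbb R^{n\times p}$ and phenotype $y$ typically publishes the marginal statistics $X^Ty$. In a linear model, these statistics and the in-sample LD matrix $G=X^TX$ carry all the information about the genetic effects. The matrix $G$ is too large to distribute, so prediction methods use only its diagonal blocks or a band, or replace it by an estimate from a reference panel (Vilhjálmsson et al., 2015).

Zhao, Zheng and Zhu (2024) analyzed this practice for ridge-type estimators. They found that discarding the off-block entries of $G$ can cost much accuracy, although each of those entries has expectation zero. The usual reason for keeping the diagonal blocks is that the population LD lies there. Their finding shows that this reason does not settle which entries are useful, and it leads to two questions.

* How much accuracy can a fraction $\rho$ of the entries of $G$ provide, if they are used in the best possible way?
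* Which entries should they be, and does it help to choose them after seeing $X^Ty$?

We have in mind a server that stores genotype correlations and answers requests for individual entries. Write $\psi(\rho)=\rho\log(e/\rho)$. There are three findings.

First, for Gaussian effects and arbitrary LD, the optimal gain has order $\rho$ for phenotype-blind choices and order $\psi(\rho)$ for adaptive choices. Thus no set of $o(p^2)$ entries improves on knowing the population LD. Second, for independent variants we determine the sharp constant in the adaptive gain. An optimal scheme pairs the strongest associations with the variants whose effects are most uncertain. Third, when the causal variants are few compared with $n$, we obtain the exact trade-off at every budget. In this regime it is optimal to read the pairs of detected variants with the largest sum of squared estimated effects, wherever they lie in the genome.

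Earlier theory concerns estimators that use reference panels or prescribed blocks. Su et al. (2024) and Fu et al. (2024) give exact risks and fluctuations of reference panel-based estimators, and Knight and Duan (2023) allow the panel to overlap the training sample. Li, Cai and Li (2022) prove that the minimax rate of sparse regression worsens when $G$ is unavailable, even if the population LD is known. That is our endpoint $\rho=0$. Query lower bounds are known for entries of worst-case kernel matrices (Fernandez, Woodruff and Yasuda, 2019) and for matrix-vector products with Wishart matrices (Braverman et al., 2020). They concern the approximation of a numerical solution. We are not aware of earlier work on the optimal statistical accuracy under a budget of entries of $G$.

Our constructions use a known principle: adjusting for a polygenic score with accuracy $\alpha$ raises the effective sample size from $n$ to $n/(1-\alpha)$. Versions of it appear in Daetwyler, Villanueva and Woolliams (2008), Loh et al. (2015) and Bennett et al. (2021). A logarithmic advantage from selecting extreme Gaussian values also occurs in inner-product estimation (Balasubramanian, Bhandari and Kasiviswanathan, 2026). Our main work is to show that no sequential scheme does better. We leave one predictor out, in the spirit of El Karoui et al. (2013), which turns requests for entries of $G$ into linear measurements of one Gaussian vector.

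Section 2 gives the model. Sections 3–5 state the three results, Section 6 evaluates the exact curve, and Section 7 discusses limitations. All proofs are in the supplement.

## 2 In-sample LD and reading schemes

### 2.1 Model setups

We consider the polygenic model $y=X\beta+\epsilon$, where $X=(x_1,\ldots,x_p)$, $\beta$ and $\epsilon$ are independent.

**Condition 1.** The rows of $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma_{jj}=1$. The eigenvalues of $\Sigma$ lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$, and their empirical distribution converges to $H$. As $n\to\infty$, $p/n\to\omega\in(0,\infty)$.

**Condition 2.** The scaled effects $u_j=\sqrt p\,\beta_j$ are i.i.d. with law $(1-\gamma)\delta_0+\gamma N(0,\tau)$, where $\gamma\in(0,1]$, $\tau=h^2/\gamma$ and $h^2\in(0,1)$. The noise is $\epsilon\sim N(0,\sigma^2I_n)$ with $\sigma^2=1-h^2$.

Here $h^2$ is the heritability and $\gamma$ is the proportion of causal variants. The analyst knows $h^2$, $\gamma$ and $\Sigma$, so an external reference panel adds nothing. We write $\Omega=\Sigma^{-1}$.

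### 2.2 Reading schemes

A *scheme with budget $\rho$* receives $X^Ty$, $y^Ty$ and the diagonal of $G$. It then reads at most $\rho p(p-1)/2$ entries $G_{jk}$ with $j<k$, exactly and one at a time. Each choice may depend on everything seen so far and on an independent random seed. The scheme is *blind* if its choices do not use $X^Ty$ or $y^Ty$. Blocks and sliding windows are blind, and $K$ equal blocks have budget $1/K$.

Let $T$ denote everything the scheme has seen. The accuracy of an estimator $\hat\beta(T)$ is the squared correlation between the score and the phenotype of a new individual,
$$\{E\beta^T\Sigma\hat\beta\}^2/E\hat\beta^T\Sigma\hat\beta .$$
By the Cauchy–Schwarz inequality, its maximum over estimators is $h^2$ minus the Bayes risk $\min_{\hat\beta}E\|\Sigma^{1/2}(\hat\beta-\beta)\|^2$.

Maximize also over schemes with budget $\rho$, and let $A^2(\rho)$ be any limit point as $n\to\infty$. Define $A^2_{\rm bl}(\rho)$ in the same way for blind schemes. Our results hold for all limit points. By sufficiency, $A^2(1)$ is the optimal accuracy with individual-level data.

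## 3 Arbitrary LD patterns

We first describe how entries of $G$ can be used. Put
$$z=\frac{X^Ty}{\sqrt n\,\|y\|},\qquad S=n^{-1}G-zz^T,$$
and define $\xi$ by $z=\Sigma\beta+n^{-1/2}\Sigma^{1/2}\xi$. The *ideal law* is the one under which $\xi$ is $N(0,I_p)$ and independent of $\beta$.

**Proposition 1.** Assume Conditions 1 and 2.

(a) Consider events determined by $(\beta,\xi)$ and independent auxiliary variables. If their probability tends to zero under the ideal law, then it does so under the true law.

(b) Let $v=v(z)\in\mathbb R^p$ satisfy $\beta^T\Sigma v=a+o_p(1)$ and $v^T\Sigma v=a'+o_p(1)$, for deterministic sequences $a,a'$ bounded away from $0$ and $\infty$. Put $\alpha=a^2/a'$ and
$$z_v=(1-\alpha)z+(a/a')(\Sigma-S)v .$$
There is $\xi'\sim N(0,I_p)$, independent of $(\beta,\xi)$, such that in Euclidean norm
$$z_v=\Sigma\beta+\sqrt{\frac{1-\alpha}{n}}\;\Sigma^{1/2}\big(\sqrt{1-\alpha}\,\xi+\sqrt\alpha\,\xi'\big)+o_p(1).$$

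Thus $z_v$ behaves like the marginal statistics of a study of size $n/(1-\alpha)$, where $\alpha$ is the accuracy of the score $v$. Its $j$th coordinate requires only the entries $G_{jk}$ with $v_k\ne0$. The next theorem shows that this device is optimal up to constants.

**Theorem 1.** Assume Conditions 1 and 2 with $\gamma=1$, and let
$$A_0^2=h^2\int\frac{t^2}{t+\omega/h^2}\,dH(t).\tag{1}$$
There are constants $c,C>0$, depending only on $\omega,h^2,c_0,C_0$, such that for all $\rho\in[0,1]$,
$$c\rho\le A^2_{\rm bl}(\rho)-A_0^2\le C\rho,\qquad c\,\psi(\rho)\le A^2(\rho)-A_0^2\le C\psi(\rho).$$

The value $A_0^2$ is attained by reference panel-based ridge regression with an infinite panel. Theorem 1 shows that any improvement on it needs a positive fraction of all $p^2$ entries. No block structure is assumed. The gain of order $\psi(\rho)$ is obtained by reading the full rows of about $\rho p/3$ strongly associated variants.

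## 4 The sharp constant for small budgets

Let $u$ have the law in Condition 2, and let $Y(s)=us+B(s)$ for an independent Brownian motion $B$. Let $m(s,Y)$ and $V(s,Y)$ be the posterior mean and variance of $u$ given $Y(s)=Y$. With $\tau_s=\tau/(1+\tau s)$,
$$m=\pi\tau_sY,\qquad V=\pi\tau_s+\pi(1-\pi)\tau_s^2Y^2,\qquad \frac1\pi=1+\frac{1-\gamma}{\gamma}\sqrt{1+\tau s}\;e^{-\tau_sY^2/2}.\tag{2}$$
Define
$$s_0=1/\omega,\qquad V_*=\sup_YV(s_0,Y),\qquad \kappa=\tau^2/(\tau+\omega).$$

**Theorem 2.** Assume Conditions 1 and 2 with $\Sigma=I_p$. Then $A^2(0)=h^2-EV(s_0,Y(s_0))$, and
$$\lim_{\rho\to0}\frac{A^2(\rho)-A^2(0)}{\rho\log(1/\rho)}=\frac{\kappa V_*^2}{\omega}.$$
For $\gamma=1$ the limit equals $\omega h^8/(h^2+\omega)^3$.

The two factors describe the two ends of a useful entry $G_{jk}$. Variant $k$ should have a large estimated effect, because it then explains much of the noise in the statistic of variant $j$. This gives $\kappa\log(1/\rho)$. Variant $j$ should have a large posterior variance, because it then benefits most from the noise reduction. This gives $V_*^2$. Further rounds of requests do not improve the constant.

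## 5 The exact trade-off

We now let $(\gamma,\omega)$ vary after taking $n\to\infty$.

**Condition 3.** The matrix $\Sigma$ is block-diagonal with blocks of size at most $D$. The quantities $D,h^2,c_0,C_0$ are fixed, and $(\gamma,\omega)$ varies so that $\gamma\omega\log^3(e/\gamma)\to0$. If $D>1$, then also $\gamma\to0$.

The product $\gamma\omega$ is the number of causal variants per training individual. Condition 3 covers sparse traits at any fixed ratio $p/n$, including $p>n$. For independent variants it also covers any fixed $\gamma$ with $\omega\to0$.

**Theorem 3.** Assume Conditions 1–3. Fix $\bar\rho\in[0,1]$ and let $\rho=\bar\rho\gamma^2$. Then
$$\begin{aligned}
h^2-A^2(\rho)&=\gamma\omega\{1-h^2\psi(\bar\rho)+o(1)\},\\
h^2-A^2_{\rm bl}(\rho)&=\gamma\omega\{1-h^2\rho+o(1)\},\\
h^2-A^2(1)&=\gamma\omega\{1-h^2+o(1)\}.
\end{aligned}$$
In particular,
$$\frac{A^2(\rho)-A^2(0)}{A^2(1)-A^2(0)}\longrightarrow\bar\rho\log(e/\bar\rho).\tag{3}$$

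The curve (3) depends neither on the heritability nor on the LD within blocks. An entry joining causal variants $j$ and $k$ lowers the risk in proportion to $u_j^2+u_k^2$. This sum is exponentially distributed, and $\psi(\bar\rho)$ is the share of the mean of an exponential law carried by its upper $\bar\rho$-tail. The budget $\gamma^2$ is therefore the exact threshold for matching individual-level data in this regime.

## 6 Numerical illustration

Zhao, Zheng and Zhu (2024) use $1{,}701$ LD blocks for European ancestry. Blocks of equal size would correspond to $\rho=1/1701$. The table gives the share of the gap closed at this budget according to Theorem 3. The numbers are values of the limiting formulas and are not simulations.

| Causal proportion $\gamma$ | 1 | 0.3 | 0.1 | 0.05 | 0.03 |
|---|---|---|---|---|---|
| Best blind scheme | 0.06% | 0.06% | 0.06% | 0.06% | 0.06% |
| Best adaptive scheme | 0.5% | 3.9% | 23% | 58% | 93% |

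## 7 Discussion

Once the population LD is known, the value of an in-sample correlation depends on the effects of the two variants that it joins. A single small release meant for all traits therefore gains little. For a sparse trait, the same number of entries requested after the GWAS can close most of the gap.

Our proofs use Gaussian genotypes and known model parameters. Theorem 3 requires blocks of bounded size, whereas Theorem 1 includes the proportionally large blocks of Zhao, Zheng and Zhu (2024). We have not determined the exact curve when $\gamma$, $\omega$ and $\rho$ are all fixed, or the sharp small-budget constant for blind schemes. The bounds also concern requests for entries only. A server that computes matrix-vector products could return $Sv$ using $p$ numbers.

# Supplement: Proofs

We write w.h.p. for "with probability tending to one" and $\operatorname{avg}_j$ for $p^{-1}\sum_j$. Error terms are uniform in $j$ and in the scheme. Let $d_j$ be the number of entries read in row $j$, so that $\operatorname{avg}_jd_j/p\le\rho$.

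## S1 Proposition 1

Put $\sigma_y^2=\sigma^2+\beta^T\Sigma\beta$ and $\Gamma=\Sigma-\Sigma\beta\beta^T\Sigma/\sigma_y^2$. Given $(\beta,y)$, the rows of $X$ are independent with laws $N(\Sigma\beta y_i/\sigma_y^2,\Gamma)$. Hence
$$\sqrt n\,z\sim N(\Sigma\beta\|y\|/\sigma_y^2,\Gamma),$$
and $nS$ is an independent Wishart matrix with $n-1$ degrees of freedom and scale $\Gamma$.

(a) By convexity, the Kullback–Leibler divergence of the true law of $(\beta,z)$ from the ideal law is at most
$$\tfrac12E\big\{(\|y\|/\sigma_y^2-\sqrt n)^2\beta^T\Sigma\beta+\log(\sigma_y^2/\sigma^2)\big\}.$$
This is bounded, since $\|y\|/\sigma_y\sim\chi_n$ and $\sqrt p(\sigma_y^2-1)$ has bounded moments. Now use
$$P_{\rm true}(\mathcal E)\log\{1/P_{\rm ideal}(\mathcal E)\}\le\mathrm{KL}+\log2 .$$

(b) Write $nS=U^TU$, where $U$ has i.i.d. $N(0,\Gamma)$ rows, and condition on $(\beta,z)$ and $Uv$. Then $nSv$ is Gaussian with mean $\Gamma v\|Uv\|^2/(v^T\Gamma v)$ and covariance $\|Uv\|^2\Gamma_v$, where $\Gamma_v=\Gamma-\Gamma vv^T\Gamma/(v^T\Gamma v)$. Also $\|Uv\|^2/(v^T\Gamma v)\sim\chi^2_{n-1}$.

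The matrix $\Sigma-\Gamma_v$ is positive semidefinite, with rank at most two and bounded norm. Adding an independent Gaussian vector with this covariance therefore has a negligible effect, and gives
$$(\Sigma-S)v=a\Sigma\beta+\{(a'-a^2)/n\}^{1/2}\Sigma^{1/2}\xi'+o_p(1).$$
Substitute this in the definition of $z_v$. ∎

In each construction below, the loss and the number of entries concentrate under the ideal law. Part (a) transfers this to the true law. To pass to expected loss, we project the estimator onto the ellipsoid $\{b:b^T\Sigma b\le1\}$, which contains $\beta$ w.h.p. If the budget would be exceeded, we read nothing and output zero.

## S2 The one-variant experiment

Fix $j$. We use two choices of a vector $\mu$ with $\mu^T\Omega\mu=1$, supported in a set $\mathcal B$:

* (I) $\mu=e_j/\sqrt{\Omega_{jj}}$ and $\mathcal B=\{j\}$;
* (II) $\mu=\Sigma e_j$ and $\mathcal B$ is the block of $j$, under Condition 3.

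Define
$$g=X\Omega\mu,\quad X^\circ=X-g\mu^T,\quad b=\mu^T\beta,\quad r=\epsilon+bg,\quad f=r/\sigma^2-y,\quad \tilde g=g-br/\sigma^2 .$$
Then $g\sim N(0,I_n)$ is independent of $X^\circ$. Moreover $y=X^\circ\beta+r$, $b=O_p(n^{-1/2})$, and $x_l^\circ=x_l$ for $l\notin\mathcal B$. The law of large numbers gives, in probability,
$$\|y\|^2/n\to1,\quad r^Ty/n\to\sigma^2,\quad \|r\|^2/n\to\sigma^2,\quad f^Ty/n\to0,\quad \|f\|^2/n\to h^2/\sigma^2.\tag{S1}$$
Consequently
$$g^T(\epsilon/\sigma^2-y)+nb=\tilde g^Tf+b\{(r^Tf-\|g\|^2)/\sigma^2+n\}=\tilde g^Tf+o_p(\sqrt n).\tag{S2}$$

The data available to a scheme can be written as
$$X^Ty=X^{\circ T}y+\mu\,y^Tg,\qquad G_{kl}=x_k^{\circ T}x_l^\circ+(\mu_kx_l^\circ+\mu_lx_k^\circ)^Tg+\mu_k\mu_l\|g\|^2 .$$
An *observer* who is given $X^\circ$, $y$ and the seed can therefore run the scheme as follows. It first learns $\|g\|$, $y^Tg$ and $x_k^{\circ T}g$ for $k\in\mathcal B$. It then asks for $x_l^Tg$ whenever the scheme reads an entry joining $\mathcal B$ to some $l\notin\mathcal B$. In case (II) it asks about every variant in the block of $l$.

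Let $N$ be the set of variants outside $\mathcal B$ asked about. Fix $t\in(0,1]$ with $t\omega\le1/4$, and stop the observer just before $|N|$ would exceed $tp$. Call $j$ *heavy* if this happens and *light* otherwise. If $j$ is light, the observer reproduces all of $T$.

Let $Q$ be the projection onto the span of $\{x_k^\circ:k\in\mathcal B\cup N\}$. Let $P$ be the projection onto the span of these vectors and $y$.

The only nonlinear measurement is $\|g\|$. The first lemma removes it.

**Lemma S1.** Let $g\sim N(\nu,I_n)$ with $\|\nu\|\le L$, and let $k=\lfloor n/2\rfloor$. An observer sees $R=\|g\|$, then chooses orthonormal $q_1,\ldots,q_k$ sequentially and sees $\xi_i=q_i^Tg$. There is a randomized second observer, not depending on $\nu$, who produces a record $(R,q_1,\xi_1,\ldots,q_k,\xi_k)$ while seeing only the numbers $\xi_i'=q_i^Tg$. The laws of the two records are within $o(1)$ in total variation. For the second observer and any fixed $a$ with $\|a\|\le L$,
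$$\sum_i(a^Tq_i)(\xi_i-\xi_i')=o_p(1).\tag{S3}$$
Both statements are uniform in $\nu$, $a$ and the rule for choosing directions.

*Proof.* Let $U_d$ be a coordinate of a uniform point on the unit sphere of $\mathbb R^d$. Let $F_d$ be the odd increasing map that sends $N(0,1)$ to the law of $U_d$. Put $R_i^2=R^2-\sum_{l<i}\xi_l^2$. The second observer draws $R\sim\chi_n$, uses the same rule for directions, and records $\xi_i=R_iF_{n-i+1}(\xi_i')$.

Suppose first that $\nu=0$. Given the first observer's past, the unobserved part of $g$ is uniform on a sphere of radius $R_i$. So the two records have the same law. The law of $(R,\xi_1,\ldots,\xi_k)$ does not depend on the rule, and hence
$$\max_{i\le k+1}|R_i^2/(n-i+1)-1|=o_p(1).$$
Also $\sqrt d\,F_d$ tends to the identity in $L^2(N(0,1))$. The sum in (S3) is therefore a martingale with predictable variance $o_p(1)$, which proves (S3) for $\nu=0$.

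Put $\nu_i=\nu^Tq_i$, and let $\nu^\perp$ be the part of $\nu$ orthogonal to all the $q_i$. The likelihood ratios of the two records with respect to $\nu=0$ are
$$L_1=e^{\sum\nu_i\xi_i-\|\nu\|^2/2}\,E_Ue^{R_{k+1}\|\nu^\perp\|U_{n-k}},\qquad L_2=e^{\sum\nu_i\xi_i'-\sum\nu_i^2/2}.$$
The expectation in $L_1$ equals $e^{\|\nu^\perp\|^2/2}+o_p(1)$, so $L_1-L_2=o_p(1)$ under $\nu=0$. Both ratios have mean one, and $EL_2^2\le e^{L^2}$. Hence $E|L_1-L_2|=2E(L_2-L_1)_+\to0$. The bound on $EL_2^2$ also extends (S3) to general $\nu$. ∎

In the *working model*, $\beta$, $X^\circ$, $r\sim N(0,\sigma^2I_n)$ and $\tilde g\sim N(0,I_n)$ are independent. We set $g=br/\sigma^2+\tilde g$ and use the second observer of Lemma S1.

**Lemma S2.** The true and working models can be coupled so that w.h.p. they have the same $\beta$, $X^\circ$, $r$, seed and record. Under this coupling, their values of $y^Tg/\sqrt n$ and $r^Tg/\sqrt n$ differ by $o_p(1)$.

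*Proof.* Given $\beta$, the pairs $(r_i,g_i)$ are i.i.d. centered Gaussian in both models, and their covariance matrices differ by $O(b^2)$. The total variation distance is thus $O(\sqrt n\,b^2)=o_p(1)$. Now condition on $(\beta,X^\circ,r)$ and the seed, and apply Lemma S1 with $\nu=br/\sigma^2$, whose norm is $O_p(1)$. After the observer stops, append the direction $r$ and pad to $\lfloor n/2\rfloor$ directions. Then (S3) gives the last claim. ∎

The normalized variables to which we apply Lemma S2 have bounded fourth moments, so their second moments transfer with error $o(1)$. Lower bounds on mean squared error transfer as well. To see this, clip both target and estimator to $[-L,L]$, which can only reduce the error, apply the coupling, and let $L\to\infty$.

In the working model all measurements are linear. Successive orthonormal coordinates of $\tilde g$ are conditionally standard normal, which gives two facts.

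**(W1)** Given $(\beta,X^\circ,r)$, the variable $f^TP\tilde g$ is the final value of a martingale with conditionally Gaussian increments and total variance $\|Pf\|^2$. Given also the record, $(I-P)\tilde g$ is standard Gaussian on the range of $I-P$.

**(W2)** Suppose that $x_j^\circ=0$ and $b=\beta_j$, and reveal $(\beta_{-j},X^\circ,r)$, which is independent of $u_j$. Then $g=u_jw+\tilde g$ with $w=r/(\sigma^2\sqrt p)$. Measuring direction $q_i$ amounts to watching $Y(s)=u_js+B(s)$ for a further time $(w^Tq_i)^2$. After filling in Brownian bridges, the observer watches $Y$ up to the stopping time $J=\|Pw\|^2$.

The next lemma controls $P$ for all possible sets $N$ at once. Its events depend only on $(\beta,X^\circ,r)$, so it holds in both models.

**Lemma S3.** (a) W.h.p., for all $N$,
$$\|Pf\|^2\le C(\|Qf\|^2+\|Qy\|^2)+o(n)\le C'n\{\psi(|N|/p)+o(1)\}.$$

(b) Suppose that $\delta=3\sqrt{\omega\psi(t)}<1$. W.h.p., for all $|N|\le tp$, every linear combination $a$ of $r$, $y$ and $\{x_k^\circ:k\in\mathcal B\cup N\}$ satisfies
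$$(1-\delta)^2E(\|a\|^2\mid\beta)\le\|a\|^2\le(1+\delta)^2E(\|a\|^2\mid\beta),$$
where the coefficients of $a$ are held fixed in the expectation.

*Proof.* (a) We have
$$\|Pf\|^2=\|Qf\|^2+\frac{(f^Ty-f^TQy)^2}{\|y\|^2-\|Qy\|^2}.$$
If $\|Qy\|^2\le\|y\|^2/2$, this is at most $3\|Qf\|^2+o_p(n)$ by (S1). Otherwise $\|Pf\|^2\le\|f\|^2\le C\|Qy\|^2$.

Given $X$ and the support of $\beta$, the vectors $f$ and $y$ are centered Gaussian, with covariance norms at most $C(1+\|X\|^2/p)$. Given $X$ and $N$, the projection $Q$ is fixed and has rank at most $|N|+|\mathcal B|$. There are at most $e^{p\psi(d/p)}$ sets of size at most $d$. The second inequality follows from $P(\chi_k^2>2k+3x)\le e^{-x}$ and a union bound.

(b) Given $\beta$, the listed vectors are fixed linear combinations of the columns of an $n\times k$ standard Gaussian matrix with $k\le tp+|\mathcal B|+2$. Its singular values lie in $\sqrt n\pm(\sqrt k+x)$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x^2=3p\psi(t)$ and apply a union bound. ∎

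## S3 Theorem 1

**Upper bounds.** Let $\lambda=p/(nh^2)$ and $\hat\beta_0=(\Sigma+\lambda I)^{-1}X^Ty/n$. Given $\beta$, the vector $X^Ty/n$ has mean $\Sigma\beta$ and covariance $(\sigma_y^2\Sigma+\Sigma\beta\beta^T\Sigma)/n$. The risk of $\hat\beta_0$ is therefore
$$n^{-1}\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}+o(1)=h^2-A_0^2+o(1).$$

Put $\zeta=X^T(\epsilon/\sigma^2-y)+n\Sigma\beta$. The ridge normal equations give $E(X^T\epsilon/\sigma^2\mid X,y)=n\lambda E(\beta\mid X,y)$. Hence, for every scheme,
$$E(\beta\mid T)-\hat\beta_0=n^{-1}(\Sigma+\lambda I)^{-1}E(\zeta\mid T).$$
By orthogonality, the Bayes risk is smaller than the risk of $\hat\beta_0$ by
$$E\|\Sigma^{1/2}\{E(\beta\mid T)-\hat\beta_0\}\|^2\le C\operatorname{avg}_jE\{E(\zeta_j^*\mid T)^2\},\qquad \zeta_j^*=\frac{(\Omega\zeta)_j}{\sqrt{n\Omega_{jj}}}.\tag{S4}$$

Use case (I) with $t=\min\{1,1/(4\omega)\}$. By (S2), $\zeta_j^*=\tilde g^Tf/\sqrt n+o_p(1)$. In the working model, $\tilde g^Tf/\sqrt n$ has second moment $E\|f\|^2/n$. By (W1), any prediction of it by the observer has mean squared error at least $E\{\|(I-P)f\|^2/n;\ j\text{ light}\}$ on the light event. Lemma S2 now gives
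$$E\{E(\zeta_j^*\mid T)^2\}\le E\{\|Pf\|^2/n;\ j\text{ light}\}+C\,P(j\text{ heavy})+o(1).\tag{S5}$$

The average probability of being heavy is at most $\rho/t$. On the light event $|N|=d_j$. By Lemma S3(a) and the concavity of $\psi$, the average of (S5) is at most $C\psi(\rho)+o(1)$.

For a blind scheme, $N$ is a function of $X$ and the seed. Given these, the mean of $\|Qf\|^2+\|Qy\|^2$ is at most $C(1+\|X\|^2/p)(d_j+1)$. The first inequality in Lemma S3(a) then bounds the average of (S5) by $C\rho+o(1)$.

**Lower bounds.** The estimator $\hat\beta_0$ handles $\rho=0$, so let $\rho>0$. Under the ideal law,
$$\hat w=\Sigma(\Sigma+\lambda I)^{-1}z=\Sigma E(\beta\mid z)$$
is Gaussian with covariance $(h^2/p)\Sigma^3(\Sigma+\lambda I)^{-1}$. Its coordinates have standard deviations $\varsigma_k\asymp p^{-1/2}$.

For a standard normal $Z$, choose $\theta_0<\theta_1$ with $P(|Z|>\theta_0)=\rho/3$ and $P(|Z|>\theta_1)=\rho/4$. Let $\varphi$ be the continuous odd function that vanishes on $[0,\theta_0]$, is linear on $[\theta_0,\theta_1]$, and is the identity beyond $\theta_1$. Put $v_k=\varsigma_k\varphi(\hat w_k/\varsigma_k)$.

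The vectors $\beta$ and $v$ are $O(p^{-1/2})$-Lipschitz functions of a standard Gaussian vector. By Gaussian concentration, Proposition 1 applies with
$$a=E\hat w^Tv\ge cE(Z^2;|Z|>\theta_1)\ge c'\psi(\rho),\qquad a'\le C_0E\|v\|^2\le C_0a .$$
Thus $\alpha\ge c\psi(\rho)$. Concentration of a Lipschitz majorant of the support size shows that w.h.p. $v$ has fewer than $\rho p/2$ nonzero coordinates. Reading those rows is within budget and determines $z_v$.

The estimator $\{\Sigma+(1-\alpha)\lambda I\}^{-1}z_v$ attains (1) with $\omega$ replaced by $(1-\alpha)\omega$. This exceeds $A_0^2$ by at least $c\alpha$.

For a blind scheme, take $v_k=\hat w_k1\{k\le\rho p/2\}$. The same argument gives $\alpha\ge c\rho$. ∎

## S4 Theorem 2

By (2), $\sup_YV(s,Y)$ is finite and continuous in $s>0$. Also $m(s_0,Y(s_0))^2$ is stochastically dominated by $\kappa\chi_1^2$. We use the filtering identity that $m(s,Y(s))$ is a continuous martingale with quadratic variation $\int V(s,Y(s))^2ds$ (Liptser and Shiryaev, 2001, Chapter 8). Between bounded stopping times, the expected posterior variance therefore decreases by $E\int V^2ds$.

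**Upper bound.** Here $g=x_j$, $x_j^\circ=0$ and $b=\beta_j$, so (W2) applies. Fix a small $t$. The symbol $\eta_t$ denotes positive quantities that tend to zero with $t$ and do not depend on $\rho$ or $n$.

**Step 1: reduction to $\|Pf\|^2$.** After the measurement $y^Tg$, the observer has reached time $J_0=(w^Ty)^2/\|y\|^2=s_0+o_p(1)$. Since $w=(y+f)/\sqrt p$, Lemma S3(a) gives
$$J-J_0\le\|Pf\|^2/p\le\eta_t .\tag{S6}$$
This holds outside an event of vanishing probability that is determined by the revealed variables. We discard that event, together with those on which (S1) fails. By (W2) and Lemma S2, every estimator $\hat u_j(T)$ satisfies
$$E(\hat u_j-u_j)^2\ge EV(s_0,Y(s_0))-(V_*^2+\eta_t)E\|Pf\|^2/p-C\,P(j\text{ heavy})-o(1).\tag{S7}$$
For $\rho=0$ we have $\|Pf\|^2=o_p(n)$. The estimator $m(s_0,\sqrt p\,z_j/\omega)$ attains the resulting bound, which proves the formula for $A^2(0)$.

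**Step 2: summing over the entries read.** By Lemma S3(b), the Gram matrix of $y/\sqrt n$ and $\{x_k/\sqrt n:k\in N\}$ is within $\eta_t$ of the identity. Here we use that $\max_{|N|\le tp}\|\beta_N\|^2\le\eta_t$ w.h.p.

Put $W_k=x_k^T(\epsilon/\sigma^2-y)/\sqrt n$ and $D_k=d_k/p$. We have $f=\epsilon/\sigma^2-y+\beta_jx_j/\sigma^2$, and $\sum_{k\ne j}\beta_j^2(x_k^Tx_j)^2/n=O_p(1)$. Thus
$$\|Pf\|^2\le(1+\eta_t)\sum_{k\in N}W_k^2+o_p(n).$$
Each $k$ belongs to $N$ for at most $d_k$ values of $j$, so
$$\operatorname{avg}_jE\|Pf\|^2/p\le(1+\eta_t)\operatorname{avg}_kE(D_kW_k^2)+o(1).\tag{S8}$$

**Step 3: the part of $W_k$ not predicted by the marginal statistic.** Put $m_k=m(s_0,x_k^Ty/\sqrt p)$ and $\tilde W_k=W_k+m_k/\sqrt\omega$. Consider the working model for variant $k$, and abbreviate $m(s,Y(s))$ to $m[s]$. Since $Y(J_0)=x_k^Ty/\sqrt p+o_p(1)$, equation (S2) gives $\tilde W_k=U_1+U_2+o_p(1)$, where
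$$U_1=\frac{f^TP\tilde g}{\sqrt n}-\frac{m[J]-m[J_0]}{\sqrt\omega},\qquad U_2=\frac{f^T(I-P)\tilde g}{\sqrt n}-\frac{u_k-m[J]}{\sqrt\omega}.$$
By (S6), both martingales in $U_1$ have total variance at most $\eta_t$. After enlarging $\eta_t$, we get $P(U_1^2>x)\le4e^{-x/\eta_t}$. By (W1) and (W2), the conditional second moment of $U_2$, given the revealed variables and the record, is at most $C$.

Let $D_k'=1$ if $k$ is heavy and $D_k'=D_k$ otherwise. The observer knows $D_k'$, and $D_k\le D_k'\le D_k/t$. In the true model, for any $L\ge0$,
$$D_k\tilde W_k^2\le LD_k+D_k'(\tilde W_k^2-L)_+ .$$
We evaluate the last term in the working model. Its mean is at most
$$2C\,ED_k'+E(2U_1^2-L)_++o(1)\le2C\,ED_k'+8\eta_te^{-L/(2\eta_t)}+o(1).$$
Taking $L=2\eta_t\log(1/\rho)$ yields
$$\operatorname{avg}_kE(D_k\tilde W_k^2)\le2\eta_t\psi(\rho)+C\rho/t+o(1).\tag{S9}$$

**Step 4: the predicted part.** For $j\ne k$, the pair $(x_j^Ty,x_k^Ty)/\sqrt p$ converges in law and in moments to two independent copies of $Y(s_0)$. Hence, for any $L\ge0$,
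$$\operatorname{avg}_kE(D_km_k^2)=p^{-2}E\sum_{\{j,k\}\text{ read}}(m_j^2+m_k^2)\le\tfrac12\{\rho L+E(\kappa\chi_2^2-L)_+\}+o(1).$$
We have $E(\kappa\chi^2_2-L)_+=2\kappa e^{-L/(2\kappa)}$. With $L=2\kappa\log(1/\rho)$, the bound becomes $\kappa\psi(\rho)+o(1)$.

Combining this with (S7)–(S9) and Minkowski's inequality gives
$$A^2(\rho)-A^2(0)\le(V_*^2+\eta_t)\Big[\{\kappa\psi(\rho)/\omega\}^{1/2}+\{\eta_t\psi(\rho)+C\rho/t\}^{1/2}\Big]^2+C\rho/t .$$
Divide by $\psi(\rho)$, let $\rho\to0$, and then let $t\to0$.

**Lower bound.** Under the ideal law, the variables $Y_j=\sqrt p\,z_j/\omega$ are i.i.d., with limiting law that of $Y(s_0)$. Fix a small $\eta>0$ and a bounded interval $\mathcal I$ on which $V(s_0,\cdot)\ge V_*-\eta$. Put $\pi_0=P(Y(s_0)\in\mathcal I)>0$. Choose $\theta$ such that
$$P(|Y(s_0)|>\theta)=\varepsilon:=(1-\eta)\rho/(2\pi_0).$$

Read $G_{jk}$ whenever $Y_j\in\mathcal I$ and $|Y_k|>\theta$. This is within budget w.h.p. Take $v_k=p^{-1/2}m(s_0,Y_k)1\{|Y_k|>\theta\}$. By (2) and the Gaussian tail estimate, as $\rho\to0$,
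$$a=a'=\alpha=E\{m(s_0,Y(s_0))^2;\ |Y(s_0)|>\theta\}\sim2\kappa\varepsilon\log(1/\varepsilon).$$

By Proposition 1, for each $j$ with $Y_j\in\mathcal I$, the coordinate $(z_v)_j$ extends the observation of $Y$ from time $s_0$ to time $s_1=s_0/(1-\alpha)$. The function $m(s_1,\cdot)$ is Lipschitz, so the remainder in that proposition is negligible. The risk decreases by
$$E\Big[1\{Y(s_0)\in\mathcal I\}\int_{s_0}^{s_1}V(s,Y(s))^2ds\Big]\ge(1+o(1))\,\pi_0(V_*-\eta)^2\alpha/\omega .$$
Since $\pi_0\alpha\sim(1-\eta)\kappa\rho\log(1/\rho)$, letting $\eta\to0$ completes the proof. ∎

## S5 Theorem 3

In this section $o(1)$ refers to the limit in Condition 3, taken after $n\to\infty$. Let $\Lambda\to\infty$ so slowly that
$$t=\min(1,\Lambda\gamma),\qquad \ell=\Lambda\log(e/\gamma)$$
satisfy $\omega\psi(t)\to0$ and $\gamma\omega\ell^3\to0$. Call a variant *isolated* if it is the only causal variant in its block. This has probability $\gamma(1+o(1))$.

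**Lower bounds on the risk.** Reveal the support of $\beta$. The posterior mean then vanishes off the support, so the risk is at least $\operatorname{avg}_jE\{(\hat u_j-u_j)^2;\ j\text{ isolated}\}$, where $\hat u_j$ is that posterior mean. For isolated $j$, case (II) has $x_j^\circ=0$ and $b=\beta_j$. By (W2), the posterior variance of $u_j$ in the working model is $(1/\tau+J)^{-1}$.

Put $h_j^2=\beta_N^T\Sigma_{NN}\beta_N$. In the inner product $n^{-1}E(a_1^Ta_2\mid\beta)$, the vector $r$ is orthogonal to all the $x_k^\circ$. The projection of $y$ onto the span of $\{x_k^\circ:k\in\mathcal B\cup N\}$ has squared length $h_j^2$. So the projection of $r$ onto the span of these vectors and $y$ has squared length $\sigma^4/(1-h_j^2)+o_p(1)$.

By Lemma S3(b), the length of $r$ and its distance from that span are preserved in the sample up to factors $1+o(1)$. Therefore
$$J=\omega^{-1}\{(1-h_j^2)^{-1}+o(1)\}.$$
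Since $\omega/\tau\to0$, Lemma S2 shows that the risk is at least
$$\omega\big[\gamma+o(\gamma)-\operatorname{avg}_jP(j\text{ heavy})-\operatorname{avg}_jE(h_j^2;\ j\text{ isolated})\big].\tag{S10}$$

Call two blocks *linked* if the scheme reads an entry between them. There are at most $\rho p^2/2$ linked pairs. On average over $j$, the blocks linked to that of $j$ thus contain at most $D^2\rho p$ variants. The proportion of heavy variants is zero if $t=1$, and is otherwise at most $D^2\rho/t\le D^2\gamma/\Lambda=o(\gamma)$.

Blocks with two or more causal variants have expected total heritability at most $(D-1)\gamma$. They contribute $o(\gamma)$ to the last average in (S10). For any $L\ge0$, the rest of that average is at most
$$p^{-2}E\sum(u_j^2+u_k^2)\le\tfrac12\{\rho L+\gamma^2E(\tau\chi_2^2-L)_+\},$$
where the sum runs over unordered pairs of isolated variants in linked blocks. For $\bar\rho>0$, take $L=2\tau\log(1/\bar\rho)$, which gives $\gamma h^2\psi(\bar\rho)$. For $\bar\rho=0$ the sum is empty. This proves the adaptive bound.

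For a blind scheme the links are independent of $\beta$, so the last average in (S10) is at most $\gamma h^2D^2\rho$. We have $D^2\rho=\rho+o(1)$, because $\rho\to0$ when $D>1$.

For the full budget, reveal $X$, $y$ and $\beta_{-j}$ as well. A causal $u_j$ then has posterior variance
$$\{1/\tau+\|x_j\|^2/(\sigma^2p)\}^{-1}=\omega\sigma^2(1+o(1)).$$

**Step 1 of the construction: the entries.** Let $Z,Z'$ be independent standard normal variables. The event $\{Z^2+Z'^2>2\log(1/\bar\rho)\}$ has probability $\bar\rho$, and the integral of $Z'^2$ over it is $\psi(\bar\rho)$.

Fix $\eta>0$ and approximate this region from inside by rectangles. This gives a finite partition of $\mathbb R$ into cells, each a union of at most two intervals and symmetric about zero, and a symmetric relation $\sim$ between cells. We arrange that one cell is a neighborhood of zero and is related to no cell, and that
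$$P(Z\sim Z')<\bar\rho,\qquad E(Z'^2;\ Z\sim Z')\ge\psi(\bar\rho)-\eta .$$
For $\bar\rho=0$ we use the empty relation.

Work under the ideal law, where blocks are independent. The vector $\tilde u=\sqrt p\,\Omega z$ equals $u$ plus Gaussian noise with coordinate variances at most $C\omega$. Label $j$ by the cell containing $\tilde u_j/\sqrt\tau$, and read $G_{jk}$ when the labels are related.

A null variant leaves the central cell with probability at most $2e^{-c/(\gamma\omega)}=o(\gamma)$. A causal variant receives the cell of $u_j/\sqrt\tau$ with probability $1-o(1)$. The proportion of entries read is therefore $\gamma^2\{P(Z\sim Z')+o(1)\}$, which is within budget.

For each cell $\mathcal I$, let $v_k^{\mathcal I}=p^{-1/2}\tilde u_k$ if the label of $k$ is related to $\mathcal I$, and let it be zero otherwise. Replacing $\tilde u$ by $u$ changes this vector by $o(1)$ in mean square. After the replacement its coordinates are independent and centered. Since $\Sigma_{kk}=1$, Proposition 1 applies with $a$, $a'$ and $\alpha$ all equal to $\alpha_{\mathcal I}+o(1)$, where
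$$\alpha_{\mathcal I}=h^2E(Z'^2;\ Z'\sim\mathcal I).$$
If $\mathcal I$ is related to no cell, put $z_{v^{\mathcal I}}=z$. The entries read determine $(z_{v^{\mathcal I}})_j$ for every $j$ with label $\mathcal I$.

**Step 2 of the construction: the estimator.** Select $j$ if $|\tilde u_j|>\theta=\sqrt{\omega\ell}$, and estimate unselected effects by zero. If $j$ is the only selected variant in its block and has label $\mathcal I$, estimate $u_j$ by $\sqrt p\,(z_{v^{\mathcal I}})_j$. Estimate the other selected effects by $\tilde u_j$. The remainders in Proposition 1 enter linearly and are negligible.

Three sources of error each contribute $o(\gamma\omega)$ per variant.

* Missed effects contribute at most $CE(u_j^2;|\tilde u_j|\le\theta)\le C\gamma\theta^3/\sqrt\tau=O\{\gamma\omega(\gamma\omega\ell^3)^{1/2}\}$. This includes their influence on the estimate of another variant in the block.
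* Noise in blocks with a selected null variant contributes at most $C\omega e^{-c\ell}$, by the Cauchy–Schwarz inequality.
* Noise in blocks with two or more causal variants contributes at most $C(D-1)\gamma^2\omega$.

It remains to consider blocks whose only selected variant is isolated. If its label is $\mathcal I$, its error is the corresponding noise coordinate of $\sqrt p\,z_{v^{\mathcal I}}$. That coordinate is independent of $u$ and has variance $\omega(1-\alpha_{\mathcal I}+o(1))$. The label is determined by $u_j$ with probability $1-o(1)$. The risk is therefore
$$\gamma\omega\Big\{\sum_{\mathcal I}P(Z\in\mathcal I)(1-\alpha_{\mathcal I})+o(1)\Big\}\le\gamma\omega\{1-h^2\psi(\bar\rho)+\eta+o(1)\}.$$
Let $\eta\to0$. The case $\bar\rho=1$ also gives the required bound for $A^2(1)$.

For the blind scheme, read all entries among the first $\lfloor\sqrt\rho\,p\rfloor$ variants. On this set take $v_k=p^{-1/2}\tilde u_k1\{|\tilde u_k|>\theta\}$, and put $v_k=0$ elsewhere. Then $\alpha=\sqrt\rho\,(h^2+o(1))$. Apply Step 2 with $z_v$ on this set and $z$ outside it. The risk is $\gamma\omega\{1-h^2\rho+o(1)\}$. ∎
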